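# On the Final Accuracy of the BFGS and Limited Memory BFGS Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line search codes are commonly stopped when an iteration lowers the objective by at most a tolerance $\tau$. We determine how large the error and the gradient of a quasi-Newton method can then be. We assume exact arithmetic, Wolfe line searches, and a smooth strongly convex objective with condition number $\gamma$. For limited memory BFGS with $m$ pairs and the standard scaling, the worst final error is $\gamma^{\Theta(\log m)}\tau$ when $m$ is large and $\gamma\ge m$. The proof bounds the condition numbers of the limited memory matrices with an exponent that is logarithmic, rather than linear, in $m$. For BFGS with strong Wolfe steps and a scaled identity as initial matrix, the error on stopping at iteration $k$ is $O(k^2\gamma^2)\tau$, and this order is attained. We also show that the limited memory method reduces the error by a factor $\epsilon$ in $O(m\gamma^2\log(1/\epsilon))$ iterations, so its loss of accuracy is not explained by slow convergence.

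**Keywords:** unconstrained optimization, quasi-Newton methods, limited memory, stopping tests, gradient norm

## 1. Introduction

An optimization run often ends because the objective has stopped decreasing. Either the user has set a tolerance on the decrease, as in the code L-BFGS-B [13], or successive function values agree to working precision. In this paper we ask what this event guarantees about the solution when the method is BFGS or limited memory BFGS (L-BFGS).

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz, and we put $\gamma=L/\mu$. We say that a run *stalls* at the first index $k$ for which

$$\Delta_k:=f(x_k)-f(x_{k+1})\le\tau.\tag{1.2}$$

The question comes from Nocedal, Sartenaer and Zhu [9]. They report a problem on which L-BFGS stalled with a much larger gradient than an inexact Newton method, and they leave the behavior of quasi-Newton gradient norms open. For steepest descent they estimate the final error as $\gamma\tau/4$, and they relate final accuracy in general to speed of convergence. As in their discussion, we let rounding enter only through $\tau$.

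Table 1 gives our worst-case answers. For L-BFGS, no fixed power of $\gamma$ bounds the final error for all $m$, but the necessary exponent grows only like $\log m$. By contrast, we show that the number of iterations is at most quadratic in $\gamma$ for every $m$.

*Table 1.* Worst-case orders at a stall, for fixed Wolfe parameters. The first row is classical.

| Method | $(f(x_k)-f^*)/\tau$ | $\lVert g_k\rVert^2/(L\tau)$ | Conditions |
|---|---|---|---|
| Steepest descent | $\gamma$ | $1$ | |
| BFGS | $k^2\gamma^2$ | $k^2\gamma$ | Strong Wolfe steps, scaled initial matrix; attained for $\gamma\ge16$ and $k=9,17,25,\dots$ |
| L-BFGS | $\gamma^{\Theta(\log m)}$ | $\gamma^{\Theta(\log m)}$ | Standard scaling, $m$ large, $\gamma\ge m$ |

A single poor direction can trigger (1.2), so we need estimates that hold at every iteration. The analyses of BFGS by Powell [10], Byrd and Nocedal [1], and Jin, Jiang and Mokhtari [6] control the directions on average. For L-BFGS, Liu and Nocedal [8] bound the condition number of every matrix, and obtain linear convergence from this. Gower, Goldfarb and Richtárik [4] give a bound that is independent of $n$. These bounds, and the resulting iteration counts, contain $\gamma$ to a power at least proportional to $m$. We know of no earlier bound for the unmodified method that avoids this.

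With $m=1$ and exact line searches, L-BFGS is the Polak–Ribière method, whose one-step behavior is analyzed by Das Gupta et al. [2]. Modifications of quasi-Newton methods that tolerate evaluation errors are studied in [5, 12].

Section 2 relates the final accuracy to the angle between the step and the gradient. Section 3 describes a self-correcting property of L-BFGS, and Section 4 uses it to bound the condition number. Section 5 constructs runs that stall early; the conclusions for L-BFGS are collected in Theorem 5.4. Section 6 treats BFGS. Section 7 establishes the rate of L-BFGS and gives a safer test.

*Notation.* Norms are Euclidean, $\log$ is the natural logarithm, and $\preceq$ is the semidefinite order. We write $f_k=f(x_k)$, $g_k=g(x_k)$, and $f^*$ for the optimal value.

## 2. Decrease in f vs accuracy in f

Both methods take steps $s_k=x_{k+1}-x_k=-\alpha_kH_kg_k$ with $\alpha_k>0$. Let

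$$y_k=g_{k+1}-g_k,\qquad \sigma_k=y_k^Ts_k,\qquad P_k=I-\frac{s_ky_k^T}{\sigma_k}.$$

The update of a positive definite matrix $H$ by the $k$th pair is

$$H\mapsto P_kHP_k^T+\frac{s_ks_k^T}{\sigma_k}.\tag{2.1}$$

In terms of $B=H^{-1}$ it reads

$$B\mapsto B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\frac{y_ky_k^T}{\sigma_k}.\tag{2.2}$$

BFGS obtains $H_k$ by updating $\theta_0I$ with the pairs $0,\dots,k-1$. L-BFGS updates $\theta_kI$ with the pairs $\underline k,\dots,k-1$, where $\underline k=\max\{0,k-m\}$ and $m\ge1$. The following assumptions hold throughout.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the scalings satisfy $1/L\le\theta_k\le1/\mu$.

The *standard scaling* $\theta_k=\sigma_{k-1}/\|y_{k-1}\|^2$, $k\geq1$, always lies in this interval. For L-BFGS the restriction on $\theta_0$ is immaterial, since $\theta_0$ can be absorbed in $\alpha_0$.

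**Assumption 2.** For constants $0<c_1<1/2$ and $c_1<c_2<1$, the steps satisfy the Wolfe conditions

$$\Delta_k\ge-c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.$$

We speak of *strong* Wolfe steps if also $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

Put $c=c_1(1-c_2)$, and let $\psi_k$ be the angle between $s_k$ and $-g_k$. Since $(1-c_2)|g_k^Ts_k|\le\sigma_k\le L\|s_k\|^2$, we have the familiar inequalities

$$\Delta_k\ge c\,\frac{(g_k^Ts_k)^2}{\sigma_k}\ge\frac cL\|g_k\|^2\cos^2\psi_k.\tag{2.3}$$

Together with $\|g_k\|^2\ge2\mu(f_k-f^*)$, they give

$$\|g_k\|^2\le\frac Lc\,\Delta_k\sec^2\psi_k,\qquad f_k-f^*\le\frac\gamma{2c}\,\Delta_k\sec^2\psi_k.\tag{2.4}$$

Moreover, $\|Hg\|^2\le\lambda_{\max}(H)\,g^THg$ and $\|g\|^2\le g^THg/\lambda_{\min}(H)$, so

$$\sec^2\psi_k\le\operatorname{cond}(H_k).\tag{2.5}$$

Dividing $f$ by $L$ and multiplying the scalings by $L$ leaves the iterates unchanged. **In all lemmas and proofs we therefore take $L=1$.** Then $1\le\theta_k\le\gamma$, and the standard inequalities for smooth strongly convex functions give

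$$\|y_k\|^2\le\sigma_k\le\|s_k\|^2\le\gamma\sigma_k,\qquad \|P_k\|\le\frac{\|s_k\|\|y_k\|}{\sigma_k}\le\sqrt\gamma.\tag{2.6}$$

## 3. Self-correction of the limited memory matrices

The inequalities (2.6) alone permit exponential growth. Take orthonormal vectors $e_j$ and the pairs $y_j=e_j$, $s_j=e_j+\sqrt{\gamma-1}\,e_{j+1}$. Then $P_je_j=-\sqrt{\gamma-1}\,e_{j+1}$, so $m$ updates produce an eigenvalue of at least $(\gamma-1)^m$. A better bound must use the fact that the method chooses its own steps.

In this section and the next we regard the L-BFGS run as continued indefinitely. If it reaches the minimizer, we put $s_k=y_k=0$ and $P_k=I$ from then on. Define

$$M_{a,k}=P_{k-1}\cdots P_a,\qquad S_k=\sum_{a=\underline k}^kM_{a,k}M_{a,k}^T,\qquad p=\gamma(m+1)^2\ge4,$$

where $M_{k,k}=I$. Directly from the definition,

$$S_{k+1}\preceq P_kS_kP_k^T+I.\tag{3.1}$$

Let $\tilde H_k$ be the result of updating $\theta_{k+1}I$ with the pairs $\underline{k+1},\dots,k-1$. Thus $H_{k+1}$ is the update of $\tilde H_k$ by the $k$th pair.

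**Lemma 3.1.** *Every matrix $H$ obtained from $\theta I$, $\theta\ge1$, by at most $m$ updates satisfies $H^{-1}\preceq(m+1)I$. Moreover,*

$$p^{-1}S_k\preceq H_k\preceq\gamma S_k,\qquad p^{-1}S_k\preceq\tilde H_k\preceq\gamma S_k.\tag{3.2}$$

**Proof:** By (2.2) and (2.6), an update of $B$ is at most $B+I$. This proves the first statement. Expanding (2.1),

$$H_k=\theta_kM_{\underline k,k}M_{\underline k,k}^T+\sum_{i=\underline k}^{k-1}M_{i+1,k}\frac{s_is_i^T}{\sigma_i}M_{i+1,k}^T\preceq\gamma S_k,\tag{3.3}$$

and the same argument applies to $\tilde H_k$.

If we expand only the updates $a,\dots,k-1$ and apply the first statement to the matrix preceding them, we obtain

$$M_{a,k}M_{a,k}^T\preceq(m+1)H_k\qquad(\underline k\le a\le k).$$

The same inequality holds for $\tilde H_k$ when $a\ge\underline{k+1}$. The only term of $S_k$ not covered has $a=k-m$, and by (2.6) it is at most $\gamma$ times the next term. Summing at most $m+1$ terms gives the lower bounds. □

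We measure the potential for growth at step $k$ by

$$\Lambda_k=\frac{y_k^TS_ky_k}{\sigma_k},$$

with $\Lambda_k=0$ once the minimizer has been reached. The next lemma shows that when $\Lambda_k$ is large, the projections $P_k$ and $P_{k+1}$ nearly annihilate a long vector in the ellipsoid defined by $S_k$.

**Lemma 3.2.** *If $\Lambda_k\ge p^4$, there is a vector $v\in\operatorname{span}\{s_k,s_{k+1}\}$ such that*

$$v^TS_k^{-1}v\le1,\qquad\|v\|^2\ge\Lambda_k/p^5,\qquad\|P_{k+1}P_kv\|\le1.\tag{3.4}$$

**Proof:** We omit the subscript $k$. Let $\omega=-g^Ts/\sigma$. Since $f$ does not increase, strong convexity gives $-g^Ts\ge\|s\|^2/(2\gamma)$, and hence $\omega\ge1/(2\gamma)$. Put

$$q=g/\omega,\qquad \eta^2=y^T\tilde Hy.$$

Then $q^Ts=-\sigma$, and $\eta^2\ge\sigma\Lambda/p$ by (3.2).

Suppose first that $q^T\tilde Hq\ge\eta^2/4$. By (3.2),

$$q^THq\ge\frac{\eta^2}{4p^2}\ge\frac{\sigma\Lambda}{p^4}.$$

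Take $v=Hq/(p\,q^THq)^{1/2}$, so that $v^TS^{-1}v\le p\,v^TH^{-1}v=1$. The vector $Hq$ is parallel to $s$, and therefore $Hq=-(q^THq/\sigma)s$. It follows that $Pv=0$ and

$$\|v\|^2=\frac{q^THq\,\|s\|^2}{p\sigma^2}\ge\frac\Lambda{p^5}.$$

Suppose next that $q^T\tilde Hq<\eta^2/4$, and let $z=q+y$. Then $z^T\tilde Hz\le9\eta^2/4$ and $y^T\tilde Hz\ge\eta^2/2$. For $v=\tilde Hz/(2\eta\sqrt p)$ we obtain

$$v^TS^{-1}v\le p\,v^T\tilde H^{-1}v\le1,\qquad\|v\|^2\ge\frac{(y^Tv)^2}{\|y\|^2}\ge\frac{\eta^2}{16p\sigma}\ge\frac\Lambda{p^4}.$$

Now $s^Tg_{k+1}=(1-\omega)\sigma$, so that

$$P^Tg_{k+1}=g+\omega y=\omega z.\tag{3.5}$$

Consequently

$$H_{k+1}g_{k+1}=\omega P\tilde Hz+(1-\omega)s.$$

The left side is a multiple of $s_{k+1}$, so $v\in\operatorname{span}\{s_k,s_{k+1}\}$. Applying $P_{k+1}$ gives $P_{k+1}P\tilde Hz=(1-1/\omega)P_{k+1}s$. Since $|1-1/\omega|\le2\gamma$,

$$\|P_{k+1}Pv\|^2\le\frac{4\gamma^2\cdot\gamma\cdot\gamma\sigma}{4p\eta^2}\le\frac{\gamma^4}\Lambda\le1.\qquad\square$$

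## 4. Maximum condition number

To compare growth with annihilation we use the potential

$$\Phi(A)=\log\det(I+A/t),\qquad t>0,$$

which mainly records the eigenvalues of $A$ that exceed $t$. It is nonnegative and monotone on positive semidefinite matrices. For matrices of order $\nu$ and $\beta\ge0$,

$$\Phi(A+\beta I)\le\Phi(A)+\nu\beta/t.\tag{4.1}$$

**Lemma 4.1.** *Let $A$ be positive definite. The difference $\Phi(MAM^T)-\Phi(A)$ is at most*

(i) *$2j\log\beta$, if $\operatorname{rank}(M-I)\le j$ and $\|M\|\le\beta$, where $\beta\ge1$;*

(ii) *$2\sqrt\delta+\delta$, if $M=P_k$ and $\gamma\,y_k^TAy_k/(t\sigma_k)\le\delta$;*

(iii) *$\log\big((1+t)/\|v\|^2\big)$, if $v^TA^{-1}v\le1$, $\|v\|\ge1$, and $M$ maps $v$ to $v/\|v\|$ and is the identity on $v^\perp$.*

**Proof:** Let $R=A(tI+A)^{-1}$, so that $R\preceq I$ and $R\preceq A/t$. By the identity $\det(I+XY)=\det(I+YX)$, the difference equals

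$$\log\det\big(I+R^{1/2}(M^TM-I)R^{1/2}\big).\tag{4.2}$$

In case (i), the quadratic form of $M^TM-I$ vanishes on a subspace of codimension at most $j$. Hence $R^{1/2}(M^TM-I)R^{1/2}$ has at most $j$ positive eigenvalues, each at most $\beta^2-1$.

In case (ii), the expression (4.2) is at most

$$\operatorname{tr}\big((P_k^TP_k-I)R\big)=-\frac{2s_k^TRy_k}{\sigma_k}+\frac{\|s_k\|^2\,y_k^TRy_k}{\sigma_k^2}.$$

The second term is at most $\delta$. The first is at most $2\sqrt\delta$ by the Cauchy–Schwarz inequality.

In case (iii), let $\hat v=v/\|v\|$. The determinant in (4.2) is

$$1-(1-\|v\|^{-2})\,\hat v^TR\hat v\le\|v\|^{-2}+t\,\hat v^T(tI+A)^{-1}\hat v\le\frac{1+t}{\|v\|^2}.\qquad\square$$

**Theorem 4.2.** *Let Assumption 1 hold, and let the L-BFGS steplengths be any positive numbers for which $f_{k+1}\le f_k$. Then, in every dimension and at every iteration,*

$$\operatorname{cond}(H_k)\le\big(\gamma(m+1)^2\big)^{28\log_2m+30}.\tag{4.3}$$

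**Proof:** Section 3 used no property of the line search other than $f_{k+1}\le f_k$. For $T\ge1$, let $N(T)$ be the largest number of indices with $\Lambda_k>T$ in any block of $m$ consecutive indices. We claim that

$$N(p^{28}T)\le N(T)/2.\tag{4.4}$$

We may assume that $N:=N(T)\ge1$. Fix a block $\{b,\dots,b+m-1\}$, and let $E$ be the span of the vectors $s_j,y_j$ with $\underline b\le j\le b+m$. Its dimension is at most $4m+2$. All matrices below are block diagonal with respect to $E\oplus E^\perp$. We evaluate $\Phi$ on their restrictions to $E$, with $t=p^4T$. By (4.1), adding $(\gamma+1)I$, or any smaller positive multiple of $I$, increases $\Phi$ by at most $1/p$.

*Single steps.* Let $0\prec A\preceq S_k$. If $\Lambda_k\le T$, Lemma 4.1(ii) applies with $\delta=\gamma/p^4$, and $2\sqrt\delta+\delta\le1/p$. Otherwise we use Lemma 4.1(i) with $j=1$. This gives

$$\Phi(P_kAP_k^T+I)-\Phi(A)\le\frac2p+\begin{cases}0,&\Lambda_k\le T,\\ \log\gamma,&\Lambda_k>T.\end{cases}\tag{4.5}$$

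*Double steps.* Suppose that $\Lambda_k>p^{28}T$. Take $v\in E$ from Lemma 3.2, and let $D$ be the corresponding matrix in Lemma 4.1(iii). Write $P_{k+1}P_k=M'D$. Then $M'-I$ has rank at most three. The matrix $M'$ agrees with $P_{k+1}P_k$ on $v^\perp$ and maps $v/\|v\|$ to $P_{k+1}P_kv$. Hence $\|M'\|\le\gamma+1\le p$.

By (3.1),

$$S_{k+2}\preceq M'DS_kDM'^T+(\gamma+1)I.$$

We apply parts (iii) and (i) of Lemma 4.1, using $1+t\le p^5T$ and $\|v\|^2\ge p^{23}T$, and find

$$\Phi(S_{k+2})-\Phi(S_k)\le-18\log p+6\log p+\frac1p.\tag{4.6}$$

*Counting.* Define $A_{\underline b}=I$ and $A_{j+1}=P_jA_jP_j^T+I$. Then $A_j\preceq S_j$ for $\underline b\le j\le b$, and $A_b=S_b$. By (4.5),

$$\Phi(S_b)\le\frac{2m+1}p+N\log\gamma.$$

Now traverse the block, starting at $k=b$. If $\Lambda_k>p^{28}T$, advance by two and use (4.6). Otherwise advance by one and use (3.1) and (4.5). Let $J$ be the number of double steps. The final potential is nonnegative, and $(4m+1)/p\le5/4<\log p$. Therefore

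$$12J\log p\le\frac{4m+1}p+2N\log\gamma\le3N\log p.$$

Every index of the block with $\Lambda_k>p^{28}T$ is covered by a double step. There are thus at most $2J\le N/2$ such indices, which proves (4.4).

Since $N(1)\le m$ and $N$ is integer valued, $\lfloor\log_2m\rfloor+1$ applications of (4.4) show that

$$\Lambda_k\le\Lambda^*:=p^{28\log_2m+28}\qquad\text{for all }k.$$

For $\underline k\le a\le j<k$ we have $M_{a,j}M_{a,j}^T\preceq S_j$, and so

$$\|M_{a,j+1}-M_{a,j}\|^2=\frac{\|s_j\|^2\|M_{a,j}^Ty_j\|^2}{\sigma_j^2}\le\gamma\Lambda^*.$$

Hence $\|M_{a,k}\|^2\le(m+1)^2\gamma\Lambda^*$ and $\|S_k\|\le(m+1)^3\gamma\Lambda^*$. Lemma 3.1 now gives $\operatorname{cond}(H_k)\le(m+1)\gamma\|S_k\|\le p^2\Lambda^*$. □

## 5. Runs that stall early

We now show that the logarithm in (4.3) is necessary, even with exact line searches. In this section L-BFGS uses the standard scaling, and $\gamma\ge16$.

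### 5.1. From pairs to objective functions

We prescribe rapidly decreasing gradients and then interpolate. A strategy of this kind is used in [7] to study the Q-order of BFGS.

Our tool is the interpolation theorem of Taylor, Hendrickx and Glineur [11]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $(1/\gamma)$-strongly convex function with $1$-Lipschitz gradient if and only if, for all $i$ and $j$,

$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\gamma\|g_i-g_j\|^2+\|x_i-x_j\|^2-2(g_i-g_j)^T(x_i-x_j)}{2(\gamma-1)}.\tag{5.1}$$

Consider pairs $(\bar s_k,\bar y_k)$, $0\le k<K$, with $\bar\sigma_k=\bar y_k^T\bar s_k>0$. Let $\bar H_k$ be the matrices that BFGS, or L-BFGS, forms from them. We call the pairs a *model sequence* for that method if

- (M1) $\|\bar y_k\|^2\le\bar\sigma_k/2$ and $\|\bar s_k\|^2\le\gamma\bar\sigma_k/2$;
- (M2) $\bar s_k=\alpha_k\bar H_k\bar y_k$ for some $\alpha_k>0$;
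- (M3) $\bar y_{k+1}^T\bar s_k=0$ for $k<K-1$.

**Lemma 5.1.** *Suppose that, for a model sequence, $\bar H_K$ has two eigenvectors orthogonal to $\bar s_{K-1}$ whose eigenvalues have ratio $\rho\ge4$. Then for every $\tau>0$ there are a function satisfying Assumption 1 and a run of the method that stalls at iteration $K$ with*

$$\tan^2\psi_K\ge\frac\rho8,\qquad\|g_K\|^2\ge\frac\rho8\,\tau,\qquad f_K-f^*\ge\frac{\gamma\rho}{32}\,\tau.\tag{5.2}$$

*All its steps are exact line searches and satisfy the strong Wolfe conditions.*

**Proof:** Let $e,e'$ be the unit eigenvectors and $h,h'$ their eigenvalues. Put $\bar y_K=e/\sqrt h+e'/\sqrt{h'}$. The squared tangent of the angle between $\bar y_K$ and $\bar H_K\bar y_K$ is $(\rho-1)^2/(4\rho)>\rho/8$.

For small $\epsilon>0$, set $x_0=0$ and $g_0=-\bar y_0$. For $k<K$ define

$$s_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad g_{k+1}=-\epsilon^{k+1}\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)\bar y_{k+1},$$

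where $H_k$ is formed from the pairs $(s_j,g_{j+1}-g_j)$. The update and the standard scaling are unchanged when both vectors of a pair are multiplied by the same number. By induction, (M2) and (M3) therefore give, as $\epsilon\to0$,

$$\epsilon^{-k}g_k\to-\bar y_k,\quad H_k\to\bar H_k\quad(k\le K),\qquad\epsilon^{-k}(s_k,y_k)\to(\bar s_k,\bar y_k)\quad(k<K).$$

Assign the values $f_k=\epsilon^{2k}\bar\sigma_k/2$ for $k<K$.

Let $F$ be the quadratic with minimum value zero and gradient $g_K$ at $x_K$ whose Hessian has the eigenvalue $2/\gamma$ along $g_K$ and $1/2$ on $g_K^\perp$. Let $x_{K+1}$ minimize $F$ along the direction $-H_Kg_K$ from $x_K$, and let $x_{K+2}$ be the minimizer of $F$. At $x_K,x_{K+1},x_{K+2}$ we assign the values and gradients of $F$.

The inequalities (5.1) hold among these three points, because $F$ belongs to the class. Now let $i<K$ and $j>i$, and divide (5.1) for $(i,j)$ and for $(j,i)$ by $\epsilon^{2i}$. Both left sides tend to $\bar\sigma_i/2$. By (M1), both right sides have a limit of at most

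$$\frac{(\gamma-2)\bar\sigma_i}{2(\gamma-1)}<\frac{\bar\sigma_i}2.$$

An interpolating function $f$ therefore exists for small $\epsilon$, and $f^*=0$.

For $k\le K$ we have $g_{k+1}^Ts_k=0$, and $\Delta_k/|g_k^Ts_k|\to1/2$. So for small $\epsilon$ the steps are exact and satisfy the strong Wolfe conditions. Also $\Delta_k>\Delta_K$ for $k<K$, and $\tan^2\psi_K>\rho/8$. Finally, the definition of $F$ gives

$$\Delta_K\le\|g_K\|^2\cot^2\psi_K,\qquad f_K=\gamma\|g_K\|^2/4.$$

This proves (5.2) for $\tau=\Delta_K$. Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ gives any other value of $\tau$. □

### 5.2. Amplifying an eigenvalue

We construct a model sequence with at most $m$ pairs, and omit the bars. Reserve a unit vector $e_0$. Each pair will be either parallel or orthogonal to $e_0$, so $e_0$ remains an eigenvector of every matrix. On $e_0^\perp$ the L-BFGS matrix with scaling $\theta$ has the form $\theta A+C$. Initially $A=I$ and $C=0$, and a pair in $e_0^\perp$ acts by

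$$A\mapsto PAP^T,\qquad C\mapsto PCP^T+ss^T/\sigma.$$

A *move* with parameter $\theta\in[2,\gamma/2]$ consists of two pairs. The first is $(s,y)=(\theta e_0,e_0)$, which sets the next scaling to $\theta$. The second lies in $e_0^\perp$, satisfies (M1), and has $s$ equal to a positive multiple of $(\theta A+C)y$. Any succession of moves, followed by one more pair $(\theta e_0,e_0)$, is a model sequence if its length is at most $m$.

A *cell of type $(a,b)$* is a unit vector $e\perp e_0$ with $Ae=ae$ and $Ce=be$. An unused coordinate is a cell of type $(1,0)$. A move with second pair $(he,e)$, where $2\le h\le\gamma/2$, turns it into a cell of type $(0,h)$. Moves within the span of some cells do not affect $A$ or $C$ on the orthogonal complement. Constructions in disjoint sets of coordinates can thus be carried out one after another.

The next lemma enlarges one cell by consuming another.

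**Lemma 5.2.** *Let $1<Q\le\gamma/4$, $0<\delta<1$ and $\theta\in[2,\gamma/2]$. Let $e_1,e_2$ be orthogonal cells of types $(a_i,b_i)$, and put $h_i=\theta a_i+b_i$. If*

$$h_1\ge2/\delta\qquad\text{and}\qquad h_2\ge Qh_1/\delta,\tag{5.3}$$

*then two moves in their span produce a cell of type $(a,b)$ with*

$$a\ge(1-\delta)^2Qa_1,\qquad b\ge(1-\delta)^2Qb_1,\qquad Qh_1\le\theta a+b\le(1+\delta)Qh_1.\tag{5.4}$$

**Proof:** Both moves have parameter $\theta$, and we restrict all matrices to the plane of $e_1$ and $e_2$. Let $H=\theta A+C$ and

$$\beta=\frac{(Q-1)h_1}{h_2-h_1}\le\frac{Qh_1}{h_2}\le\delta.$$

For the first move take

$$y=\sqrt{\beta/h_1}\,e_1+\sqrt{(1-\beta)/h_2}\,e_2,\qquad s=2\|y\|^2Hy.$$

Then $y^THy=1$ and $\sigma=2\|y\|^2$. Moreover

$$\frac{\|s\|^2}{2\sigma}=\|y\|^2\|Hy\|^2=1+\beta(1-\beta)\frac{(h_2-h_1)^2}{h_1h_2}\le Q,$$

so (M1) holds.

Put $w=\sqrt{(1-\beta)h_1}\,e_1-\sqrt{\beta h_2}\,e_2$. From $P=I-Hyy^T$ we compute

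$$Pe_1=\sqrt{(1-\beta)/h_1}\;w,\qquad Pe_2=-\sqrt{\beta/h_2}\;w,\qquad\|w\|^2=Qh_1.$$

The updated matrices therefore satisfy

$$A_+\succeq\frac{(1-\delta)a_1}{h_1}ww^T,\qquad C_+\succeq\frac{(1-\delta)b_1}{h_1}ww^T,\qquad\theta A_++C_+=ww^T+\frac{ss^T}\sigma.$$

The term $ss^T/\sigma$ has norm at most $2Q\le\delta Qh_1$. Hence the larger eigenvalue of $\theta A_++C_+$ lies in $[Qh_1,(1+\delta)Qh_1]$, and its unit eigenvector $e$ satisfies $(w^Te)^2\ge(1-\delta)Qh_1$.

For the second move take the pair $(2e',e')$, where $e'$ is the other unit eigenvector. Its matrix $P$ is the orthogonal projection onto $e$. Thus $e$ becomes a cell of type $(e^TA_+e,\,e^TC_+e)$, and (5.4) follows. □

A cell with a large value of $a$ can play either role in this lemma, according to the size of $\theta$. We exploit this by alternating between two scalings.

**Theorem 5.3.** *Let $r\ge1$ be an integer, and suppose that $m\ge4\cdot3^r$, $n\ge3^r+2$, and $Q:=\gamma/(16r)^3>1$. For every $\tau>0$ there is a function satisfying Assumption 1 on which a run of L-BFGS, with the standard scaling and exact line searches, stalls at an iteration $K\le m$ with*

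$$\operatorname{cond}(H_K)\ge\frac{\gamma Q^r}{64},\qquad\|g_K\|^2\ge\frac{\gamma Q^r}{64}\,L\tau,\qquad f_K-f^*\ge\frac{\gamma^2Q^r}{256}\,\tau.\tag{5.5}$$

*The steps satisfy the strong Wolfe conditions.*

**Proof:** Put

$$\delta=\frac1{4r},\qquad\theta_-=\frac2\delta,\qquad b_0=\frac{8Q}{\delta^2},\qquad\theta_+=\frac{32Q}{\delta^3}=\frac\gamma2.$$

Then $2\le\theta_-\le b_0\le\theta_+$. Also $(1-\delta)^{2r}\ge1/2$ and $(1+\delta)^r\le2$. For $0\le j\le r$ we construct cells $X_j$ and $Y_j$ whose types satisfy

$$\begin{aligned}X_j:&\quad a\ge(1-\delta)^{2j}Q^j,&\theta_-&\le\theta_-a+b\le(1+\delta)^j\theta_-Q^j,\\ Y_j:&\quad b\ge(1-\delta)^{2j}b_0Q^j,&b_0&\le\theta_+a+b\le(1+\delta)^jb_0Q^j.\end{aligned}$$

The cell $X_0$ is an unused coordinate, and $Y_0$ has type $(0,b_0)$. Whenever a cell is needed, we build a new copy in unused coordinates.

To obtain $X_{j+1}$, apply Lemma 5.2 with $\theta=\theta_-$, $e_1=X_j$ and $e_2=Y_j$. Condition (5.3) holds because

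$$\frac2\delta\le h_1\le\frac{4Q^j}\delta,\qquad h_2\ge\frac{b_0Q^j}2=\frac{4Q^{j+1}}{\delta^2}.$$

To obtain $Y_{j+1}$, apply it with $\theta=\theta_+$, $e_1=Y_j$ and $e_2=X_{j+1}$. Here

$$\frac2\delta\le h_1\le\frac{16Q^{j+1}}{\delta^2},\qquad h_2\ge\frac{\theta_+Q^{j+1}}2=\frac{16Q^{j+2}}{\delta^3}.$$

In both cases (5.4) gives the required bounds.

Let $\xi_j$ and $\zeta_j$ be two more than the numbers of moves used for $X_j$ and $Y_j$. Then

$$\xi_0=2,\qquad\zeta_0=3,\qquad\xi_{j+1}=\xi_j+\zeta_j,\qquad\zeta_{j+1}=\zeta_j+\xi_{j+1}.$$

By induction, $\xi_j\le2\cdot3^j$ and $\zeta_j\le3^{j+1}$. The numbers of coordinates used obey the same recurrence with initial values $1,1$, so they are at most $3^j$.

Now build $X_r$ and one cell of type $(0,2)$, and finish with the pair $(\theta_+e_0,e_0)$. This takes $K=2\xi_r-1\le m$ pairs and at most $3^r+2$ coordinates. The two cells are eigenvectors of the final matrix and are orthogonal to $e_0$. One eigenvalue is at least $\gamma Q^r/4$, and the other equals $2$. Lemma 5.1, with $\rho\ge\gamma Q^r/8$, and (2.5) give (5.5). □

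### 5.3. Summary of the results

Fix $c_1$ and $c_2$. Let $\mathcal E(m,\gamma)$ and $\mathcal G(m,\gamma)$ be the suprema of $(f_k-f^*)/\tau$ and $\|g_k\|^2/(L\tau)$ at a stall. They are taken over all dimensions, functions and L-BFGS runs with the standard scaling that satisfy Assumptions 1 and 2.

**Theorem 5.4.** *There are absolute constants $m_0,C_1,C_2>0$ such that, whenever $\gamma\ge m\ge m_0$, both $\mathcal E(m,\gamma)$ and $\mathcal G(m,\gamma)$ lie in the interval*

$$\big[\,\gamma^{C_1\log m},\ c^{-1}\gamma^{C_2\log m}\,\big].$$

**Proof:** The upper bound follows from (2.4), (2.5) and Theorem 4.2, since $p\le4\gamma^3$. For the lower bound, apply Theorem 5.3 with $r=\lfloor\log_3(m/4)\rfloor$. For large $m$ we have $(16r)^3\le\sqrt m$, and hence $Q\ge\sqrt\gamma$. □

The theorem determines the order of the exponent but not its constant. For the small values of $m$ common in practice, (4.3) is weaker than the earlier exponential bounds. The lower bound uses the variation of the standard scaling, and we make no such claim for a constant scaling.

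## 6. The full memory case

In BFGS, the matrix that is updated is the one that generated the step. This permits a direct estimate of

$$Z_k=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k},$$

which is characterized by $v^TZ_kv=\min_\lambda\,(v+\lambda g_k)^TH_k(v+\lambda g_k)$. For exact line searches, a bound on $Z_k$ is suggested by Dixon's equivalence of BFGS and DFP [3]. The argument below does not need exactness.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold with strong Wolfe steps. At every iteration of BFGS,*

$$\sec^2\psi_k\le4\gamma(k+1)^2.\tag{6.1}$$

*Hence a run that stalls at iteration $k$ satisfies*

$$\|g_k\|^2\le\frac4c\,\gamma(k+1)^2L\tau,\qquad f_k-f^*\le\frac2c\,\gamma^2(k+1)^2\tau.$$

**Proof:** Given $v$, choose $\lambda=-s_k^Tv/(g_k^Ts_k)$. Then $v+\lambda g_k$ is orthogonal to $s_k$, and hence to $H_kg_k$. This $\lambda$ therefore attains the minimum that defines $v^TZ_kv$. For $w=v+\lambda g_{k+1}$ we have $s_k^Tw=\lambda\sigma_k$ and $P_k^Tw=v+\lambda g_k$. By (2.1),

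$$v^TZ_{k+1}v\le w^TH_{k+1}w=v^TZ_kv+\lambda^2\sigma_k.$$

The strong Wolfe condition gives $\sigma_k\le2|g_k^Ts_k|$, so

$$\lambda^2\sigma_k\le\frac{4(s_k^Tv)^2}{\sigma_k}\le4\gamma\|v\|^2.$$

Thus $\|Z_k\|\le\gamma(4k+1)$. By (2.2) and (2.6) we also have $\|H_k^{-1}\|\le k+1$.

Write $g_k=g'+g''$, with $g'$ parallel and $g''$ orthogonal to $s_k$. Since $g''^TH_kg_k=0$ and $Z_kg_k=0$,

$$\frac{\|g''\|^2}{k+1}\le g''^TH_kg''=g''^TZ_kg''=g'^TZ_kg'\le\gamma(4k+1)\|g'\|^2.$$

Therefore $\tan^2\psi_k\le\gamma(k+1)(4k+1)$, which implies (6.1). The remaining bounds follow from (2.4). □

Neither the power of $k$ nor the powers of $\gamma$ can be reduced.

**Theorem 6.2.** *Let $\gamma\ge16$, $\tau>0$, and $K=8j+9$ for an integer $j\ge0$. There is a function of five variables satisfying Assumption 1 on which a run of BFGS with exact line searches stalls at iteration $K$ with*

$$\|g_K\|^2\ge2^{-15}\gamma K^2L\tau,\qquad f_K-f^*\ge2^{-17}\gamma^2K^2\tau.$$

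*The steps satisfy the strong Wolfe conditions.*

**Proof:** We again build a model sequence. The pair $(2e_0,e_0)$ is placed before each of the pairs described below, and once more at the end. This ensures (M3).

If $e$ is a unit eigenvector of $H$ and $2\le h\le\gamma/2$, the pair $(he,e)$ resets its eigenvalue to $h$ and changes nothing else. Split $e_0^\perp$ into two orthogonal planes. With four resets, give $H$ the eigenvalues $2$ and $\gamma/2$ in each plane.

In the first plane, suppose that $H$ has eigenvalues $2$ and $h\ge\gamma/2$, with unit eigenvectors $e_1,e_2$. Take

$$\beta=\frac\gamma{8h},\qquad y=\sqrt{(1-\beta)/2}\,e_1+\sqrt{\beta/h}\,e_2,\qquad s=2Hy.$$

Then $\sigma=2$, $\|y\|^2\le1/2$ and $\|s\|^2\le8+\gamma/2\le\gamma$, so (M1) holds. The update is $H_+=H+Hyy^TH$, and $e_2^TH_+e_2=h+\gamma/8$. We then reset the smaller eigenvalue in this plane to $2$.

In the second plane, suppose that $B=H^{-1}$ has eigenvalues $2/\gamma$ and $b\ge1/2$, with unit eigenvectors $e_3,e_4$. Take

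$$\beta=\frac1{8b},\qquad s=\sqrt{(1-\beta)\gamma/2}\,e_3+\sqrt{\beta/b}\,e_4,\qquad y=2Bs.$$

Then $\sigma=2$, $\|s\|^2\le\gamma/2$ and $\|y\|^2\le8/\gamma+1/2\le1$, so (M1) holds. The update is $B_+=B+Bss^TB$, and $e_4^TB_+e_4=b+1/8$. We then reset the smaller eigenvalue of $B_+$ in this plane to $2/\gamma$.

After $j$ repetitions in each plane, the complete sequence has $K=8j+9$ pairs. On $e_0^\perp$, the matrix $H$ has an eigenvalue of at least $\gamma(j+4)/8$, and $B$ has one of at least $(j+4)/8$. Lemma 5.1 applies with

$$\rho\ge\frac{\gamma(j+4)^2}{64}\ge\max\{4,\ 2^{-12}\gamma K^2\}.\qquad\square$$

In particular, the ratio of the final error of BFGS to $\tau$ has no bound in terms of $\gamma$ and $n$ alone.

## 7. Speed of convergence and a delayed test

We finally show that the poor L-BFGS directions of Section 5 cannot persist. The argument is a determinant estimate in the manner of [1, 10], with $\sigma_k$ retained in (2.3) as in [6]. The additional ingredient is a bound on the effect of discarding a pair.

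Let $\hat B_k$ be the matrix obtained from $I$ by applying (2.2) with the pairs $\underline k,\dots,k-1$, and put $r_k=s_k^T\hat B_ks_k/\sigma_k$.

**Lemma 7.1.** *For all $b\ge0$ and $d\ge1$ for which the steps exist,*

$$\prod_{k=0}^{d-1}r_k\ge2^{-d},\qquad\prod_{k=b}^{b+d-1}r_k\ge2^{-d}\big(2(m+1)\gamma\big)^{-m}.\tag{7.1}$$

**Proof:** The update (2.2) multiplies $\det B$ by $\sigma_k/(s_k^TBs_k)$. It also preserves the semidefinite order, as (2.1) shows. Consequently, if $B\preceq B'$, updating both matrices with the same pairs cannot increase $\det B'/\det B$.

Let $k\ge m$ and $a=k-m$. The matrix $B'=I+y_ay_a^T/\sigma_a$ has determinant at most $2$. It dominates both $I$ and the update of $I$ by the pair $a$. Apply the updates $a+1,\dots,k$ to these three matrices. Then $I$ becomes $\hat B_{k+1}$, and $B'$ becomes a matrix with determinant at most $2\det\hat B_{k+1}$. The third matrix becomes the update of $\hat B_k$ by the pair $k$, whose determinant is $\det\hat B_k/r_k$. Hence

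$$r_k\ge\frac{\det\hat B_k}{2\det\hat B_{k+1}}.\tag{7.2}$$

For $k<m$ no pair is discarded, and (7.2) holds without the factor $2$.

Next, $\hat B_k\preceq I+\sum_{i=\underline k}^{k-1}y_iy_i^T/\sigma_i$, and each term of this sum at most doubles the determinant. On the other hand, by Lemma 3.1 and (2.6), each update in the formation of $\hat B_k$ multiplies the determinant by at least $1/((m+1)\gamma)$. Thus

$$\big((m+1)\gamma\big)^{-m}\le\det\hat B_k\le2^{\min\{k,m\}}.$$

Multiplying the inequalities (7.2), and using $\hat B_0=I$ for the first product, gives (7.1). □

**Theorem 7.2.** *Under Assumptions 1 and 2, the L-BFGS iterates satisfy*

$$f_k-f^*\le\exp\Big(-\frac{ck}{(m+1)\gamma^2}\Big)(f_0-f^*).\tag{7.3}$$

*Moreover, for all $b\ge0$ and $d\ge m$,*

$$f_{b+d}-f^*\le\frac{2\gamma^2}c\big(2(m+1)\gamma\big)^{m/d}\,(f_b-f_{b+d}).\tag{7.4}$$

**Proof:** There is nothing to prove once the minimizer has been reached. By (3.3), $H_k\preceq\gamma\hat B_k^{-1}$. Since $s_k$ is parallel to $H_kg_k$, Lemma 3.1 gives

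$$(g_k^Ts_k)^2=(g_k^TH_kg_k)(s_k^TH_k^{-1}s_k)\ge\frac{\|g_k\|^2}{m+1}\cdot\frac{r_k\sigma_k}\gamma.$$

With (2.3) and $\|g_k\|^2\ge2(f_k-f^*)/\gamma$, this yields

$$\Delta_k\ge\frac{2c\,r_k}{(m+1)\gamma^2}\,(f_k-f^*).\tag{7.5}$$

By (7.1) and the arithmetic–geometric mean inequality, $\sum_{j<k}r_j\ge k/2$. Now (7.3) follows from (7.5) and $1-x\le e^{-x}$.

In the same way,

$$\sum_{k=b}^{b+d-1}r_k\ge\frac d2\big(2(m+1)\gamma\big)^{-m/d}.$$

Sum (7.5) over these indices, and use $f_k\ge f_{b+d}$ and $m+1\le2d$. This gives (7.4). □

The exponent of $\gamma$ in (7.3) is two for every $m$, whereas the exponent in the worst final error grows without bound. For L-BFGS, the accuracy at a stall therefore cannot be inferred from the overall speed of the method.

When $\tau$ is a tolerance chosen above the rounding level, (7.4) supplies a remedy that requires no knowledge of $\mu$ or $L$. If the run is stopped only when $f_{k-m}-f_k\le\tau$, then

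$$f_k-f^*\le\frac{4(m+1)\gamma^3}{c}\,\tau.$$
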